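# Sharp Decay of the Information Lost to an Unknown Link in Generalized Partially Functional Linear Models with Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a generalized partially functional linear model, estimating the link function can inflate the variance of the coefficient estimates. We ask how many directions of the coefficients are affected, and by how much. Let $1+\kappa_k$ be the $k$-th largest ratio of the unknown-link efficiency bound to the known-link bound. Suppose that the predictors are jointly log-concave and that the quasi-likelihood weight is log-concave or at most a fixed multiple of its mean. We prove that $\kappa_k\le Ck^{-5}\log^2(k+1)$, uniformly in the coefficients, the covariance, the number of predictors and the truncation levels. For independent log-concave scores and weights of the second kind, the decay is exponential. For the identity and logit links, the polynomial bound is sharp in the worst case, including its logarithm, and the exponential bound is sharp up to the constant in the exponent. Without a shape condition, every nonincreasing sequence of losses occurs. The results concern information bounds rather than a particular estimator.

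**Keywords:** functional data analysis; unknown link function; semiparametric efficiency; log-concave distribution; eigenvalue decay

**MSC:** 62R10; 62G20; 52A40

## 1. Introduction

In 1984, Scallan et al. [1] fitted generalized linear models whose link belongs to a parametric family. In 1988, Taylor [2] studied the variance added by a link parameter in logistic regression. In 2000, Czado and Munk [3] examined when an enlarged link family is worth using.

In 1994, Weisberg and Welsh [4] estimated the link nonparametrically, and in 2005, Müller and Stadtmüller [5] considered an unknown link with a functional predictor. In 2023, Xiao, Li and Liu [6] treated several functional and scalar predictors together. Their limit theorem for the coefficients is derived from an asserted asymptotic equivalence between the estimators with known and estimated link (their Equation (16)). This raises the question of how far such an equivalence can hold.

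In 1987, Cosslett [7] obtained the efficiency bound for a binary response with unknown link. In 1993, Klein and Spady [8] attained it, and Newey and Stoker [9] treated conditional mean index models. In 1997, Carroll et al. [10] gave the corresponding theory for generalized single-index models. These formulas show that nothing is lost when the conditional mean of the predictors given the index is linear.

In 1989, Li and Duan [11] used this linearity condition to study misspecified links. In 1986, Eaton [12] had shown that linearity in all directions forces an elliptical law. In 1993, Hall and Li [13] proved approximate linearity for most directions in high dimension, and in 2013, Leeb [14] extended their result. These theorems do not cover every fixed index. In 2023, Huang, Tian and Lin [15] bounded the eigenvalues of a related matrix, the covariance of the conditional mean of Gaussian predictors given the response. They obtained the order $k^{-1}\log k$ under a slicing condition, and exponential decay for random links drawn from a Gaussian process.

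In summary, the loss has a known formula and is known to vanish in special cases. To our knowledge, its distribution over the infinitely many directions of a functional model has not been determined. For the identity link with constant variance and for the logit link with a binary response, we find the following worst-case orders.

| Predictors | Largest possible $k$-th loss $\kappa_k$ |
|---|---|
| Jointly log-concave | of order $k^{-5}\log^2(k+1)$ |
| Generated by independent log-concave variables | between $ce^{-Ck}$ and $Ce^{-ck}$ |

The upper bounds hold for much more general links. Thus an unknown link is not free, but under log-concavity its cost is concentrated in a few directions.

The paper is organized as follows. Section 2 lists the published results that we use. Section 3 defines the model and the losses. Section 4 proves the upper and lower bounds. Section 5 gives two exact examples, Section 6 applies the bounds to parametric links and limit laws, and Section 7 concludes.

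## 2. Preliminaries

A random vector is *isotropic* if it has mean zero and identity covariance. We use the following results.

(1) By Prékopa [16] and Borell [17], log-concave laws are preserved by products, affine maps and weak limits. A nondegenerate log-concave law has a log-concave density, and marginals of log-concave functions are log-concave. In one dimension, the distribution function $F$ and $1-F$ are log-concave.

(2) By Theorem 2(a) of Kim and Samworth [18], there are absolute constants $c,C>0$ such that every isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ satisfies
$$p(z)\le Ce^{-c\|z\|}.\tag{1}$$

(3) The quantile interpolation in Lemma 3 comes from the classical proof of the Prékopa–Leindler inequality, which goes back to Henstock and Macbeath [19]. Ball and Böröczky [20] studied the stability of that inequality. Bounding eigenvalues by adaptive piecewise polynomial approximation, as in Theorem 1, is an idea of Birman and Solomyak [21].

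(4) By the formula for the inverse of a Cauchy matrix [22], $H=(1/(j+s))_{j,s\le n}$ satisfies
$$|(H^{-1})_{js}|=\frac{a_ja_s}{j+s},\qquad a_j=j\binom{n+j}{j}\binom nj .$$
In particular, $\|H^{-1}\|\le e^{Cn}$.

## 3. Model and Efficiency Loss

### 3.1. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. For the density $f=e^{-V}$ of the index, we write $L(u)=1+\max\{V(u),0\}$.

### 3.2. Model

Let $X_1,\dots,X_d$ be centered random elements of $L^2(T)$ and let $Z\in\mathbb R^q$ be centered, all with finite second moments. The model of [6] is
$$E[Y\mid X,Z]=g(\eta),\qquad \operatorname{Var}[Y\mid X,Z]=\sigma^2(g(\eta)),\qquad \eta=\sum_{j=1}^d\int_TX_j(t)\beta_j(t)\,dt+Z^T\gamma .$$
We fix the scale by $E\eta^2=1$. The quasi-likelihood weight is $w(u)=g'(u)^2/\sigma^2(g(u))$, and we assume that $0<Ew(\eta)<\infty$.

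Let $\mathcal H$ be the closed linear span, in $L^2(P)$, of the scalar predictors and all functional principal component scores. A change in the coefficients adds an element of $\mathcal H$ to the index. Since the scale is absorbed by the link, the relevant directions form the space
$$\mathcal H_0=\{S\in\mathcal H:E[S\eta]=0\}.$$
We call $S$ a *unit* direction if $ES^2=1$, and we write $\zeta_S(\eta)=E[S\mid\eta]$.

### 3.3. Efficiency Loss

The information in direction $S$ is
$$I_0(S)=\min_{a,a'}E[w(\eta)(S-a-a'\eta)^2]$$
when the link is known up to location and scale, and
$$I_1(S)=E[w(\eta)(S-\zeta_S(\eta))^2]$$
when it is unknown. Both forms are unchanged if an affine function of $\eta$ is added to $S$. Their difference is
$$D(S)=I_0(S)-I_1(S)=\min_{a,a'}E[w(\eta)(\zeta_S(\eta)-a-a'\eta)^2].\tag{2}$$
We define the **$k$-th loss** by
$$\kappa_k=\sup_{\substack{\mathcal L\subset\mathcal H_0\\ \dim\mathcal L=k}}\ \inf_{S\in\mathcal L\setminus\{0\}}\frac{D(S)}{I_1(S)}.\tag{3}$$
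The ratio is infinite if $I_1(S)=0$, and $\kappa_k=0$ if $\dim\mathcal H_0<k$.

Retain $m_j$ scores of the $j$-th curve and all the scalars. Their residuals after linear regression on $\eta$ span a space $\mathcal L_m\subset\mathcal H_0$, say of dimension $p$. Let $\mathbf I_0,\mathbf I_1$ be the matrices of the two forms on $\mathcal L_m$, and suppose that $\mathbf I_1$ is nonsingular. Under the regularity conditions of [7–10], $\mathbf I_0^{-1}$ and $\mathbf I_1^{-1}$ are the efficient asymptotic covariances for the conditional mean model. By the Courant–Fischer theorem, the decreasing eigenvalues of $\mathbf I_1^{-1}\mathbf I_0$ are $1+\kappa_{k,m}$, where
$$0\le\kappa_{k,m}\le\kappa_k .\tag{4}$$
A bound on (3) therefore holds at all truncation levels at once.

## 4. Asymptotic Properties

Each result below specifies which of the following conditions it uses.

- (C1) $w(\eta)\le K\,Ew(\eta)$ almost surely.
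- (C2) Every finite vector of scores and scalar predictors is log-concave.
- (C3) $\mathcal H$ lies in the closed linear span of independent log-concave variables $\xi_1,\xi_2,\dots$ with mean zero and variance one.
- (C4) $w_-e^{-|u|}\le w(u)\le w_+$ for all $u$, where $w_->0$.

**Remark 1.** (C1) requires neither monotonicity of the link nor a lower bound on $g'$. (C2) allows nonlinear dependence within and between the curves. It implies that every finite vector in $\mathcal H$ is log-concave. (C3) implies (C2) and covers independent log-concave scores and scalars. (C4) is used only for lower bounds. It holds for the identity link with constant variance and for the standard logit link with a binary response. By Jensen's inequality, it implies (C1) with $K=e\,w_+/w_-$.

### 4.1. Decay for Log-Concave Predictors

**Lemma 1.** *Let $(U,S)$ be isotropic and log-concave in $\mathbb R^2$, and let $f=e^{-V}$ be the density of $U$. For $u$ interior to the support of $U$, let $\mu_u$ be the conditional law of $S$ given $U=u$.*

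*(a) For every measurable $\psi$ and $t>0$, $P(|S-\psi(U)|\le t)\le Ct$.*

*(b) If $0\le\pi\le\mu_u$ is a measure of mass $\epsilon>0$, then*
$$\int|s|\,d\pi\le C\epsilon\{L(u)+\log(1/\epsilon)\}.$$
*In particular, $|E[S\mid U=u]|\le CL(u)$.*

*(c) For $t\ne0$, $|Ee^{itU}|+|E[Se^{itU}]|\le C/|t|$.*

**Proof.** Let $p(u,s)$ be the joint density. By (1), the probability in (a) is at most $2t\int\sup_sp(u,s)\,du\le Ct$.

Also by (1), $\mu_u(|s|>t)\le Ce^{V(u)-ct}$. Integrating $\min\{\epsilon,Ce^{V(u)-ct}\}$ over $t>0$ gives (b).

An integrable unimodal function $h\ge0$ satisfies $|\int e^{itu}h(u)\,du|\le2\sup h/|t|$. Apply this to $p(\cdot,s)$, integrate against $1+|s|$, and use (1) to obtain (c). □

**Lemma 2.** *Under (C1) and (C2), every unit $S\in\mathcal H_0$ satisfies*
$$D(S)/I_1(S)\le CK^3E\zeta_S(\eta)^2 .$$

**Proof.** Normalize $Ew(\eta)=1$. By (2), $D(S)\le KE\zeta_S^2$. By Lemma 1(a),
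$$E[w(\eta)1\{|S-\zeta_S|\le t\}]\le CKt .$$
Choosing $t=1/(2CK)$ gives $I_1(S)\ge t^2/2$. □

The next lemma says that the conditional mean is almost affine wherever the log-density of the index is almost affine. The estimate is nearly linear in the defect and does not depend on the dimension.

**Lemma 3.** *Let $(U,W)$ be isotropic and log-concave in $\mathbb R\times\mathbb R^p$. Let $e^{-V}$ be the density of $U$, and let $\zeta(u)=E[W\mid U=u]$. Suppose that $u_0,u_1$ are interior to the support of $U$, that $u=(1-t)u_0+tu_1$ with $0\le t\le1$, and that*
$$(1-t)V(u_0)+tV(u_1)-V(u)\le\delta,\qquad 0<\delta\le1 .$$
*Then*
$$\|\zeta(u)-(1-t)\zeta(u_0)-t\zeta(u_1)\|\le C\delta\{L(u)+\log(1/\delta)\}.$$

**Proof.** Fix a unit vector $b$ and put $S=b^TW$. Let $p_0,p_1,p_u$ be the conditional densities of $S$ at $u_0,u_1,u$. Log-concavity of the density of $(U,S)$ gives
$$p_u((1-t)s_0+ts_1)\ge e^{-\delta}p_0(s_0)^{1-t}p_1(s_1)^t .$$
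Let $Q_0,Q_1$ be the quantile functions of $p_0,p_1$, and put $Q=(1-t)Q_0+tQ_1$. We have $Q_i'=1/p_i(Q_i)$ and $Q'\ge(Q_0')^{1-t}(Q_1')^t$. Hence
$$p_u(Q)Q'\ge e^{-\delta}\quad\text{on }(0,1).$$

Let $\nu$ be the image of the uniform law under $Q$. The last inequality says that $\pi=\mu_u-e^{-\delta}\nu$ is a nonnegative measure. It is dominated by $\mu_u$ and has mass $1-e^{-\delta}\in[\delta/2,\delta]$.

The mean of $\nu$ is $\bar z=b^T\{(1-t)\zeta(u_0)+t\zeta(u_1)\}$, and the mean of $\mu_u$ is $z=b^T\zeta(u)$. Therefore
$$e^{-\delta}(z-\bar z)=\int(s-z)\,d\pi(s).$$
Lemma 1(b) bounds the right side by $C\delta\{L(u)+\log(1/\delta)\}$ in absolute value. Taking the supremum over $b$ completes the proof. □

**Theorem 1.** *Let $(U,W)$ and $\zeta$ be as in Lemma 3. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=E[\zeta(U)\zeta(U)^T]$, extended by zeros. For every $p$ and every $k\ge1$,*
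$$\lambda_k\le Ck^{-5}\log^2(k+1).$$

**Proof.** We first divide the support into blocks on which $V$ is well behaved. Let $F$ be the distribution function of $U$, and put
$$B_j=\{u:2^{-j-1}\le F(u)\le2^{-j}\},\qquad j\ge1 .$$
The blocks defined by $1-F$ are treated in the same way.

Log-concavity of $F$ and $1-F$ gives $-f/F\le V'\le f/(1-F)$ almost everywhere. Thus $|V'|\le f/F$ on $B_j$. Integrating shows that $\max_{B_j}f\le2\min_{B_j}f$. Since $B_j$ has probability $2^{-j-1}$, its length $|B_j|$ satisfies
$$\frac{2^{-j-2}}{|B_j|}\le f\le\frac{2^{-j}}{|B_j|}\quad\text{on }B_j .$$
Chebyshev's inequality gives $|B_j|\le2^{(j+3)/2}$. Consequently,
$$|V'|\le2/|B_j|,\qquad L\le Cj\quad\text{on }B_j.\tag{5}$$
Lemma 1(b), applied to every unit vector, now gives $\|\zeta\|\le Cj$ on $B_j$. In particular, $\operatorname{tr}\Gamma\le C$.

Next we subdivide the blocks. Given an integer $n\ge1$, cut $B_j$ into $n$ equal parts. Cut it also where the nondecreasing function $V'$ crosses successive levels spaced $4/(n|B_j|)$ apart. By (5), this produces at most $2n$ intervals. Each has length at most $|B_j|/n$, and $V'$ oscillates by at most $4/(n|B_j|)$ in its interior.

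A convex function differs from its chord by at most one quarter of the length of the interval times the oscillation of its derivative. Lemma 3 therefore applies on each interval with $\delta=n^{-2}$.

Fix an integer $r\ge2$, and use
$$n_j=\lceil r2^{-j/8}\rceil\le r\qquad\text{for }j\le J=\lceil8\log_2r\rceil .$$
The total number of endpoints, over both tails, is at most $C_0r$ for an absolute integer $C_0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the span of the values of $\zeta$ at these endpoints. The piecewise affine interpolant of $\zeta$ lies in this span. By Lemma 3 and (5),
$$\|(I-\Pi)\zeta\|\le Cr^{-2}2^{j/4}(j+\log r)\quad\text{on }B_j,\quad j\le J .$$
Hence
$$E\|(I-\Pi)\zeta(U)\|^2\le Cr^{-4}\sum_{j\le J}2^{-j/2}(j+\log r)^2+C\sum_{j>J}2^{-j}j^2\le Cr^{-4}\log^2r .$$

Since $\Pi$ has rank at most $C_0r$, the left side is at least $\sum_{i>C_0r}\lambda_i$. For $k\ge4C_0$, take $r=\lfloor k/(2C_0)\rfloor$ and use $\lambda_k\le(2/k)\sum_{i>k/2}\lambda_i$. Smaller values of $k$ are covered by $\operatorname{tr}\Gamma\le C$. □

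**Theorem 2.** *Under (C1) and (C2),*
$$\kappa_k\le CK^3k^{-5}\log^2(k+1),\qquad k\ge1 .$$
*If (C2) holds and $w$ is log-concave, the bound holds with $K=1$, without (C1).*

**Proof.** Let $W$ be an orthonormal basis of a $k$-dimensional space $\mathcal L\subset\mathcal H_0$. Then $(\eta,W)$ is isotropic and log-concave. By Theorem 1, some unit $S\in\mathcal L$ satisfies
$$E\zeta_S(\eta)^2\le Ck^{-5}\log^2(k+1).\tag{6}$$
Lemma 2 proves the first assertion.

If $w$ is log-concave, replace $P$ by $w(\eta)P/Ew(\eta)$. The vector $(\eta,W)$ still has a log-concave density, its conditional laws given $\eta$ are unchanged, and the weight becomes constant. Under the new law, standardize $\eta$, subtract from $W$ its affine regression on $\eta$, and whiten the residual. These operations only reparametrize the ratio $D/I_1$, so the same argument applies with $K=1$. □

The second assertion covers logistic regression and Poisson regression with the log link, at any location and scale for which $Ew(\eta)<\infty$.

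**Theorem 3.** *Suppose that $w$ satisfies (C4). For every $k\ge1$, there are predictors satisfying (C2), and coefficients, such that*
$$\kappa_k\ge c\,(w_-/w_+)\,k^{-5}\log^2(k+1).$$

**Proof.** Put $A=\log k+3$, $u_j=j/(k+1)$ and $\ell_j(u)=A-(u-u_j)_+$ for $j\le k$. Let $(U,R_1,\dots,R_k)$ have density proportional to $\exp(-\sum_jr_j)$ on the convex set
$$\{0\le u\le1,\quad 0\le r_j\le\ell_j(u)\text{ for all }j\}.$$
This law is log-concave. The density of $U$ is proportional to $\prod_j(1-e^{-\ell_j(u)})$, which lies in $[1-e^{-2},1]$. That density is therefore between $1/2$ and $2$ on $[0,1]$. The standardization $\eta$ of $U$ satisfies $|\eta|\le5$, so $w(\eta)\ge cw_-$.

For orthonormal functions $\rho_0,\dots,\rho_k$, take
$$X_1=\eta\rho_0+\sum_j(R_j-ER_j)\rho_j,\qquad\beta_1=\rho_0 .$$
Any other predictors may be independent Gaussians with zero coefficients.

Given $U=u$, the $R_j$ are independent truncated exponential variables with variances at most one. Their means are
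$$\zeta_j(u)=M(\ell_j(u)),\qquad M(\ell)=1-\frac{\ell}{e^\ell-1}.$$
For $\ell\ge2$, differentiation gives $M'(\ell)\ge(\ell-1)e^{-\ell}$ and $|M''(\ell)|\le C\ell e^{-\ell}$. Put $\epsilon=M'(A)$, so that $\epsilon\ge c\log(k+1)/k$. In the sense of distributions on $(0,1)$,
$$\zeta_j''=-\epsilon\,\delta_{u_j}+v_j,\qquad|v_j|\le C_1\epsilon,$$
where $\delta_{u_j}$ is a point mass and $C_1\ge1$ is absolute.

Fix a smooth function $0\le\psi\le1$ supported in $(-1,1)$ with $\psi(0)=1$. Put $h=1/\{4C_1(k+1)\}$ and $\psi_j(u)=\psi((u-u_j)/h)$. These functions have disjoint supports in $(0,1)$. For $b\in\mathbb R^k$ and real $a,a'$, let $\phi(u)=\sum_ib_i\zeta_i(u)-a-a'u$. Then
$$\int_0^1\phi\,\psi_j''=-\epsilon b_j+e_j,\qquad|e_j|\le2hC_1\epsilon\sqrt k\,\|b\| .$$
Thus $\|e\|\le\epsilon\|b\|/2$. Applying the Cauchy–Schwarz inequality on each support gives
$$\frac{\epsilon^2\|b\|^2}{4}\le\sum_j\Big(\int_0^1\phi\,\psi_j''\Big)^2\le Ch^{-3}\int_0^1\phi^2 .$$

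Let $S_b\in\mathcal H_0$ be the residual of $b^TR$ after affine regression on $\eta$. These residuals form a $k$-dimensional space. By (2),
$$D(S_b)\ge cw_-\epsilon^2h^3\|b\|^2,\qquad I_1(S_b)\le w_+\|b\|^2 .$$
The conclusion follows from (3). □

### 4.2. Decay for Independent Scores

**Theorem 4.** *Under (C1) and (C3), $\kappa_k\le CK^3e^{-ck}$ for every $k\ge1$.*

**Proof.** Write $\eta=\sum_j\theta_j\xi_j$ with $\sum_j\theta_j^2=1$, and let $\varphi_j$ be the characteristic function of $\xi_j$. We need two uniform properties of $\varphi_j$.

First, by (1), there is an absolute $r>0$ such that $\varphi_j$ is analytic and $|\varphi_j-1|\le1/2$ on a neighborhood of $\{|z|\le2r\}$. On this disc the function
$$h_j(z)=\frac{E[\xi_je^{iz\xi_j}]}{\varphi_j(z)}=\sum_{l\ge1}h_{jl}z^l$$
is bounded by $C$. Cauchy's estimates give
$$\Big|\sum_{l>n}h_{jl}z^l\Big|\le C2^{-n}|z|,\qquad|z|\le r.\tag{7}$$

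Second, there is an absolute $c_0\in(0,\log2]$ such that
$$|\varphi_j(t)|\le e^{-c_0}\qquad\text{for real }|t|\ge r.\tag{8}$$
Indeed, $1-|\varphi_j(t)|=E[1-\cos(t\xi_j-\alpha)]$ for some $\alpha$. By (1), the probability that $t\xi_j-\alpha$ is within $\epsilon\le1$ of $2\pi\mathbb Z$ is at most $C\epsilon(1+1/|t|)$. A small absolute $\epsilon$ makes this at most $1/2$, which proves (8).

Let $\mathcal L\subset\mathcal H_0$ have dimension $k\ge4$, and put $n=\lfloor(k-1)/3\rfloor$. Let $\mathcal A$ index $n$ largest values of $|\theta_j|$, or all nonzero values if there are fewer than $n$. There is a unit $S=\sum_jb_j\xi_j\in\mathcal L$ with
$$b_j=0\quad(j\in\mathcal A),\qquad\sum_jb_jh_{jl}\theta_j^l=0\quad(1\le l\le n),$$
because these are at most $3n<k$ real linear constraints.

If $|\mathcal A|<n$, then $S$ is independent of $\eta$ and $\zeta_S=0$. Otherwise put $\tau=\min_{j\in\mathcal A}|\theta_j|>0$ and $\widehat G(t)=E[Se^{it\eta}]$. This is the Fourier transform of $G=f\zeta_S$.

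For $|t|\le r/\tau$, independence gives
$$\widehat G(t)=E[e^{it\eta}]\sum_{j\notin\mathcal A}b_jh_j(\theta_jt).$$
The constraints cancel the first $n$ Taylor terms of the sum. By (7) and Lemma 1(c),
$$|\widehat G(t)|\le|Ee^{it\eta}|\,C2^{-n}|t|\sum_j|b_j\theta_j|\le C2^{-n}.$$
For $|t|>r/\tau$, we use the independence of $S$ from $(\xi_j)_{j\in\mathcal A}$. By (8),
$$|\widehat G(t)|\le E|S|\prod_{j\in\mathcal A}|\varphi_j(\theta_jt)|\le e^{-c_0n}.$$
Together with Lemma 1(c), these bounds give $|\widehat G(t)|\le C\min\{e^{-c_0n},1/|t|\}$. Plancherel's theorem yields $\int G^2\le Ce^{-c_0n}$.

For $v>0$, split the expectation according to whether $V\le v$. Lemma 1(b) and (1) give
$$E\zeta_S^2\le e^v\int G^2+C\int_{V>v}L^2f\le Ce^{v-c_0n}+Ce^{-v/4}\int f^{1/2}.$$
The last integral is bounded by (1). Taking $v=c_0n/2$, we obtain
$$E\zeta_S(\eta)^2\le Ce^{-ck}.\tag{9}$$
For $k\le3$, (9) follows from $E\zeta_S^2\le1$. Lemma 2 completes the proof. □

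**Theorem 5.** *Suppose that $w$ satisfies (C4). For every $k\ge1$, there are predictors satisfying (C3), and coefficients, such that*
$$\kappa_k\ge(w_-/w_+)\,e^{-Ck}.$$

**Proof.** Put $n=k+3$. Let $E_1,\dots,E_n$ be independent standard exponential variables, let $\xi_j=E_j-1$, and let $\eta$ be the standardization of $U=\sum_jE_j/j$. This is the index of the curve $X_1=\sum_j\xi_j\rho_j$ for a suitable $\beta_1$.

For $s=1,\dots,n$,
$$Ee^{-sU}=\binom{n+s}{s}^{-1}\ge4^{-n},\qquad E[\xi_je^{-sU}]=-\frac{s}{j+s}\,Ee^{-sU}.$$
By item (4) of Section 2, the matrix $B=(E[\xi_je^{-sU}])_{s,j}$ therefore satisfies $\|Bb\|\ge e^{-Cn}\|b\|$.

Let $y_0=(Ee^{-sU})_s$ and $y_1=(E[\eta e^{-sU}])_s$. Restrict $b$ so that $S=b^T\xi$ is orthogonal to $\eta$ and $Bb$ is orthogonal to $y_0,y_1$. This leaves a space of dimension at least $k$. For any $a,a'$, put $\phi=\zeta_S(\eta)-a-a'\eta$. Then
$$\|Bb\|^2\le\|Bb-ay_0-a'y_1\|^2=\sum_s\big(E[\phi e^{-sU}]\big)^2\le nE[w(\eta)\phi^2]\;E\big[e^{-2U}/w(\eta)\big].$$
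Since $\operatorname{Var}U\ge1$, we have $|\eta|\le U+EU$. By (C4), the last expectation is at most $e^{EU}/w_-\le en/w_-$. Thus $D(S)\ge w_-e^{-Cn}\|b\|^2$, whereas $I_1(S)\le w_+\|b\|^2$. □

### 4.3. Arbitrary Scalar Predictors

Scalar predictors are often discrete or heavy-tailed. When they enter the curves linearly, they affect at most $q$ further directions.

**Corollary 1.** *Assume (C1), and suppose that $X_j=\widetilde X_j+\sum_{l=1}^qZ_l\alpha_{jl}$ for fixed functions $\alpha_{jl}$. Let $\widetilde X=(\widetilde X_1,\dots,\widetilde X_d)$ be independent of $Z$, where $Z$ has any centered law with finite variance.*

*(a) If $\widetilde X$ satisfies (C2), then $\kappa_{k+q}\le CK^3k^{-5}\log^2(k+1)$.*

*(b) If $\widetilde X$ satisfies (C3), then $\kappa_{k+q}\le CK^3e^{-ck}$.*

**Proof.** Write $\eta=\widetilde\eta+Z^T\widetilde\gamma$, where $\widetilde\eta$ is linear in $\widetilde X$. A subspace of $\mathcal H_0$ of dimension $k+q$ contains a $k$-dimensional subspace orthogonal to $Z$. Its elements are linear in $\widetilde X$ and orthogonal to $\widetilde\eta$. If $\widetilde\eta=0$, they are independent of $\eta$ and have zero loss.

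Otherwise, choose a unit $S$ in this subspace satisfying (6) or (9) with the standardized $\widetilde\eta$ as index. Independence gives $\zeta_S(\eta)=E[E[S\mid\widetilde\eta]\mid\eta]$. By Jensen's inequality, $E\zeta_S(\eta)^2$ obeys the same bound. Lemma 1(a), applied conditionally on $Z$, gives $P(|S-\zeta_S(\eta)|\le t)\le Ct$. The proof of Lemma 2 now applies. □

## 5. Examples

Both examples use the identity link with unit variance. In each, the predictors have moments of all orders and the index has a positive Lipschitz density.

**Example 1 (a variance is doubled).** Let $E_1,E_2$ be independent standard exponential variables. Take
$$\eta=(E_1-E_2)/\sqrt2,\qquad S=E_1+E_2-2 .$$
Then $I_0(S)=2$. Moreover, $E_1+E_2=|E_1-E_2|+2\min(E_1,E_2)$, and the last term is standard exponential and independent of $\eta$. Hence $I_1(S)=1$ and $\kappa_1=1$. Even with independent log-concave scores, the known-link and unknown-link bounds can differ.

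**Example 2 (a shape condition is needed).** Let $r_1\ge r_2\ge\cdots\ge0$ be arbitrary. Let $\eta,N_1,N_2,\dots$ be independent standard normal variables, with distribution function $\Phi$, and put
$$\xi_k=\frac{\sqrt{2r_k}\cos(2\pi k\Phi(\eta))+N_k}{\sqrt{1+r_k}},\qquad X_1=\eta\rho_0+\sum_{k\ge1}2^{-k}\xi_k\rho_k,\qquad\beta_1=\rho_0 .$$
The cosines are centered, mutually orthogonal and even in $\eta$. Thus $\eta,\xi_1,\xi_2,\dots$ are orthonormal. For $S=\sum_kb_k\xi_k$,
$$D(S)=\sum_k\frac{r_kb_k^2}{1+r_k},\qquad I_1(S)=\sum_k\frac{b_k^2}{1+r_k}.$$
It follows that $\kappa_k=r_k$ for every $k$.

## 6. Application

Fix truncation levels for which $\mathbf I_1$ is nonsingular. This is automatic under the assumptions of Theorem 2.

### 6.1. Parametric Link Families

Let $\mathcal G$ be a finite-dimensional space of functions $\psi$ with $E[w(\eta)\psi(\eta)^2]<\infty$. For the parametric links $u\mapsto g(a+a'u+\psi(u))$, $\psi\in\mathcal G$, the information is
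$$I_{\mathcal G}(S)=\min_{a,a',\,\psi\in\mathcal G}E[w(\eta)(S-a-a'\eta-\psi(\eta))^2]\ge I_1(S).$$

**Corollary 2.** *For $0\le k<p$,*
$$\min_{\dim\mathcal G\le k}\ \max_{S\in\mathcal L_m\setminus\{0\}}\frac{I_{\mathcal G}(S)}{I_1(S)}=1+\kappa_{k+1,m}.$$

**Proof.** Work in the $w$-weighted $L^2$ space of functions of $\eta$, modulo affine functions. There $\zeta_S$ has squared norm $D(S)$, and $I_{\mathcal G}(S)-I_1(S)$ is its squared distance from $\mathcal G$. Equip $\mathcal L_m$ with the norm $I_1^{1/2}$. The map $S\mapsto\zeta_S$ then has squared singular values $\kappa_{i,m}$. The best $k$-dimensional approximation to the image of the unit ball has squared error $\kappa_{k+1,m}$. □

Under (C1) and (C2), a family with $k\ge1$ shape parameters therefore reproduces the unknown-link information in all directions, with relative error at most $CK^3k^{-5}\log^2(k+1)$. The family may depend on the true model and the truncation, but the error bound does not. Under (C4), Theorem 3 shows that this order cannot be improved uniformly.

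### 6.2. Efficient Limit Laws

**Corollary 3.** *Assume (C1) and (C2). There is a basis of $\mathcal L_m$ in which $\mathbf I_0$ is the identity and the following holds. After the first $k\ge1$ coordinates are deleted, the laws $N(0,\mathbf I_0^{-1})$ and $N(0,\mathbf I_1^{-1})$ are within*
$$CK^3k^{-9/2}\log^2(k+1)$$
*in total variation. Under (C1) and (C3), the bound is $CK^3e^{-ck}$.*

**Proof.** Diagonalize the two forms simultaneously, so that $\mathbf I_1^{-1}=\operatorname{diag}(1+\kappa_{i,m})$. By (4), the Kullback–Leibler divergence between the remaining coordinates is
$$\frac12\sum_{i>k}\{\kappa_{i,m}-\log(1+\kappa_{i,m})\}\le\frac14\sum_{i>k}\kappa_i^2 .$$
Apply Pinsker's inequality and Theorem 2 or Theorem 4. □

Thus, under log-concavity, the equivalence used in [6] holds for the efficient limit laws to any prescribed accuracy after finitely many directions are removed. The number removed does not grow with the truncation levels.

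## 7. Conclusions

We have determined how the information lost to an unknown link is distributed over the directions of a generalized partially functional linear model. For weights satisfying (C4), the worst $k$-th loss has exact order $k^{-5}\log^2(k+1)$ under joint log-concavity. It is exponentially small for independent log-concave scores. Moment conditions and smoothness of the index density alone imply no decay.

The results have some limitations. They compare information bounds, and they do not establish the limit law of a specific estimator when the truncation levels grow with the sample size. The predictors in the lower bounds depend on $k$. The constants are not optimized, and we do not know whether the value $\kappa_1=1$ in Example 1 is the largest possible when both the predictors and the weight are log-concave.
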